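# Active Learning for Record Linkage in Planted Matching Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planted matching model describes the linkage of two files of $n$ records each. An unknown bijection pairs the records. Every pair receives a comparison score, with law $P$ if the pair is true and law $Q$ otherwise. Below the recovery threshold the scores do not determine the bijection, and some records must be referred to an expert. Fellegi and Sunter minimized the amount of such review for pairs treated in isolation, but their theorem does not apply under the one-to-one constraint. We determine the number of queries needed for exact recovery under this constraint, for arbitrary $P\ll Q$, up to polylogarithmic factors in the budget and in $n$. The upper bounds are attained in polynomial time. For Gaussian scores, and for scores made of independent fields, we obtain the exact exponent of the budget. It has three thresholds, given by Rényi divergences. No query is needed if $D_{1/2}(P\|Q)$ exceeds $\ln n$ by a constant factor. A polynomially sub-linear number of yes/no queries suffices exactly when $D_{2/3}$ does so. The same holds for queries that reveal a record's partner, with the Kullback–Leibler divergence in place of $D_{2/3}$.

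## I. Introduction

Record linkage is the task of deciding which records in two files describe the same entity [1]. A computer scores every candidate pair, and doubtful cases are sent to a person for clerical review. The task arises in censuses and health registries, and closely related matching problems arise in particle tracking [3] and network alignment [10].

A standard model takes the scores to be independent given the true matching, with one law $P$ on true pairs and another law $Q$ on false pairs [2]. When both files cover the same $n$ entities, this is the planted matching model [3]–[6], which is the model studied here.

Recovery from the scores alone has been studied in detail. For example, let $P=\mathcal N(\mu,1)$ and $Q=\mathcal N(0,1)$ with $\mu^2=2\gamma\ln n$. The matching can be recovered exactly if $\gamma>2$, and every estimator makes polynomially many errors if $\gamma<2$ [7].

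Review is needed below this threshold, and it is expensive. Fellegi and Sunter [1] found the rule that minimizes review when each pair is classified separately. As Sadinle [2] points out, the conditions for its optimality fail when each record has only one partner. This leaves the following question: *how many expert queries are needed to recover a one-to-one matching exactly, and which queries should be made?*

We answer it for two kinds of queries. A *pair query* asks whether a given pair is true. A *seed query* asks for the partner of a given record. In both cases the answer is an explicit function of the error curve of the Neyman–Pearson test between $P$ and $Q$. In the Gaussian example with $1<\gamma<2$, the optimal number of seed queries is $n^{s+o(1)}$ with $s=\frac12\big(1+\sqrt{\gamma(2-\gamma)}\big)$. For pair queries the exponent is $2-2\gamma/3$ when $\gamma\le 9/5$, and $s$ otherwise. Thus for $\gamma>3/2$ all errors can be removed by reviewing a vanishing fraction of the records.

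Our starting point is an idea of Gadde, En Gad, Avestimehr and Ortega [8] for stochastic block models. They compute a nearly correct estimate, show that its mistakes lie among the nodes whose margin is below a critical level, and query those nodes. In a matching, mistakes propagate: one poorly scored true pair can displace several others, and the resulting false pairs may score well. We therefore leave all pairs below a critical level unmatched, and we reweight the rest so that every mistake lies on an alternating path between two unmatched records. The unmatched records then show where to query.

**Prior work.** Maximum-weight matching was introduced into record linkage by Jaro [9]. Malmi, Gionis and Terzi [10] alternate between computing a matching and making a seed query, as we do, and evaluate their rules experimentally. Wang et al. [11] proposed querying pairs in decreasing order of score.

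The closest guarantees known to us are those of Mazumdar and Saha for clustering with pair queries. For clusters of size two, the upper bound of [13] is $O(n^2)$. The lower bound there requires a squared Hellinger distance of at most $1/18$, which excludes the regime above. The analysis in [12] gives $O(n+n^2\theta)$ queries, where $\theta$ is the probability that a false pair outscores a true pair. This is $n^{2-\gamma/2+o(1)}$ in the Gaussian example. We improve that exponent for every $0<\gamma<2$ and prove that the new one is optimal.

Seeds that are given in advance are studied for correlated graphs in [14], in a regime where almost all vertices are revealed. Our first-moment counts of alternating paths and cycles follow the approach of [5]–[7]. The observation that errors are driven by poorly scored true pairs appears in [7].

## II. Background and Main Result

We call the records of the two files *rows* and *columns*, and we view pairs as edges of a complete bipartite graph.

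**Definition 1 (Planted Matching Model).** Let $\pi$ be a uniformly random perfect matching between $n$ rows and $n$ columns. Its edges are *true* and all other edges are *false*. Given $\pi$, the scores $W_e$ are independent, with law $P$ on true edges and law $Q$ on false edges. The laws are known, may depend on $n$, and satisfy $P\ll Q$.

An algorithm sees all the scores and makes queries adaptively, possibly at random. The answers are always correct. The algorithm achieves *exact recovery* if it outputs $\pi$ asymptotically almost surely (a.a.s.).

Let $L=dP/dQ$. Append to each score an independent uniform variable $\xi_e\in[0,1]$, and define the p-value
$$U_e=Q\big(L>L(W_e)\big)+\xi_e\,Q\big(L=L(W_e)\big).$$
Small p-values favor the edge being true. Under $Q$, $U_e$ is uniform on $[0,1]$. Moreover, $L(W_e)=f(U_e)$ almost surely, where $f$ is the nonincreasing rearrangement of $L$. Hence $U_e$ has density $f$ under $P$. The continuous function
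$$F(u)=P(U>u)=\int_u^1 f(v)\,dv$$
is the smallest miss probability of a test with false alarm probability $u$.

About $nF(u)$ true edges have a p-value above $u$. Each of their rows has about $nuF(u)$ false edges to their columns with a p-value below $u$. This suggests the following definition.

**Definition 2 (Ambiguous Levels).** For $t>0$, let $A(t)=\{u\in(0,1]: nuF(u)\ge t\}$, and put
$$S(t)=\max_{u\in A(t)} nF(u),\qquad T(t)=\max_{u\in A(t)} n^2uF(u)^2 .$$
Both are $0$ if $A(t)$ is empty.

Throughout, $\eta=(\ln n)^{-3}$. Running times count arithmetic operations and evaluations of $U_e$ and $F$ as single steps.

**Theorem 1 (Sufficient Condition).** *Exact recovery is achievable in polynomial time with $O(S(\eta)\ln^2 n)$ seed queries, and also with $O\big((1+T(\eta))\ln^8 n\big)$ pair queries. If $A(\eta)$ is empty, no query is needed. The constants, and the rate at which the failure probability vanishes, do not depend on $P$ and $Q$.*

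**Theorem 2 (Necessary Condition).** *Suppose that $A(100)$ is nonempty. An algorithm making at most $S(100)/4$ seed queries outputs $\pi$ with probability at most $2e^{-S(100)/8}$. An algorithm making at most $T(100)/60$ pair queries does so with probability at most $2e^{-\sqrt{T(100)}/8}$. Both bounds are less than $10^{-5}$.*

*Remark.* The set $A(\eta)$ for $n$ records is contained in the set $A(100)$ for $\lceil 100n\ln^3 n\rceil$ records with the same $P$ and $Q$. The two theorems therefore agree up to polylogarithmic factors in the budget and in $n$. They do not resolve the window in which $\max_u nuF(u)$ lies between $\eta$ and $100$.

Once the number of pair queries exceeds a large multiple of $n$, all logarithmic factors can be removed.

**Theorem 3 (Super-linear Budgets).** *Let $J=n^2\int_0^1F(u)^2du$. There is an algorithm that always outputs $\pi$ and makes at most $n+J$ pair queries in expectation. An algorithm making at most $J/2000-n$ pair queries outputs $\pi$ with probability less than $10^{-5}$.*

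We say that the *query exponent* is $s$ if, for every $\epsilon>0$, a budget of $n^{s+\epsilon}$ permits exact recovery while a budget of $n^{s-\epsilon}$ forces the success probability to $0$. Write $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\int dP^\alpha dQ^{1-\alpha}$ for the Rényi divergence, and $D=D_1$ for the Kullback–Leibler divergence.

**Corollary 1 (Independent Fields).** *Let $P=P_0^{\otimes d}$ and $Q=Q_0^{\otimes d}$, where $P_0$ and $Q_0$ are fixed positive laws on a finite alphabet and $d/\ln n\to c\in(0,\infty)$. Put $\gamma_\alpha=cD_\alpha(P_0\|Q_0)$. For a law $\nu$ on the alphabet, put $x(\nu)=cD(\nu\|P_0)$ and $y(\nu)=cD(\nu\|Q_0)$.*

*If $\gamma_{1/2}>1$, no query is needed. If $\gamma_{1/2}<1$, the query exponents are positive and equal to*
$$s_{\rm seed}=\max_{\nu:\,x+y\le1}(1-x),\qquad s_{\rm pair}=\max_{\nu:\,x+y\le1}(2-2x-y).\tag{1}$$
*In this case, $s_{\rm pair}<1$ if and only if $\gamma_{2/3}>1$, and $s_{\rm seed}<1$ if and only if $\gamma_1>1$.*

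**Corollary 2 (Gaussian Scores).** *Let $P=\mathcal N(\sqrt{2\gamma\ln n},1)$ and $Q=\mathcal N(0,1)$ with $0<\gamma<2$. Put $s(\gamma)=\frac12\big(1+\sqrt{\gamma(2-\gamma)}\big)$. The query exponents are*
$$s_{\rm seed}=\begin{cases}1,&\gamma\le1,\\ s(\gamma),&\gamma>1,\end{cases}\qquad s_{\rm pair}=\begin{cases}2-2\gamma/3,&\gamma\le 9/5,\\ s(\gamma),&\gamma>9/5.\end{cases}$$

Section III gives the algorithm and proves Theorem 1. Section IV proves Theorems 2 and 3, and Section V derives the corollaries.

## III. Sufficient Condition

In this section $n$ is large and we condition on $\pi$, so the p-values are independent. Let
$$\lambda=1+\ln(n/\eta)=(1+o(1))\ln n .$$

The *critical level* is $\tau_0=\min A(\eta)$, with $\tau_0=1$ if $A(\eta)$ is empty. Note that $\tau_0\ge\eta/n$. If $A(\eta)$ is nonempty, continuity gives $n\tau_0F(\tau_0)=\eta$, and so
$$S(\eta)=\eta/\tau_0,\qquad T(\eta)\ge\eta^2/\tau_0 .\tag{2}$$
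For seed queries we set $\tau=\tau_0$. For pair queries we set $\tau=\eta^2/\bar T$, where $\bar T=\max\{1,T(\eta)\}\le n^2$. In both cases $\eta^2/n^2\le\tau\le\tau_0$, and therefore
$$nuF(u)\le\eta\quad\text{for all }u\le\tau .\tag{3}$$

An edge is *strong* if $U_e<\tau$, and *weak* otherwise. Define
$$g(u)=\min\Big\{\frac n\eta,\ \max\Big\{1,\frac\tau u\Big\}\Big\},\qquad a(u)=\max\{nF(u),\eta\},\qquad b(u)=\frac{2\lambda^2\tau}{g(u)} .$$
Write $g_e=g(U_e)$. The *weight* of $e$ is $\ln g_e$. It is positive on strong edges and zero on weak edges.

All paths below are simple and run from a row to a column. A path $p$ with successive edges $e_1,\dots,e_{2\ell+1}$ has *order* $\ell$. Its edges are *odd* or *even* according to their index, and its *priority* is
$$h(p)=\prod_{e\text{ odd}}a(U_e)\prod_{e\text{ even}}b(U_e).$$
Given a matching $M$ in a graph $G$, a node of $G$ is *exposed* if $M$ does not cover it. An *augmenting path* is a path in $G$ whose ends are exposed and whose even edges lie in $M$. Its odd edges may be weak.

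> **Algorithm 1: Querying for exact recovery**
>
> 1. Let $G$ be the complete bipartite graph.
> 2. Compute a maximum-weight matching $M$ among the strong edges of $G$.
> 3. If $M$ covers $G$, output $M$ together with all confirmed edges, and stop.
> 4. *Seed version:* query an exposed row.
>    *Pair version:* among the augmenting paths of order at most $\ln n$, take one of highest priority and query all its edges. If there is none, declare failure.
> 5. Delete from $G$ both ends of every confirmed edge, and delete every refuted edge. Return to step 2.

Each iteration deletes an edge, so there are at most $n^2$ iterations. In the pair version, step 4 asks for a path with $O(\ln n)$ nodes that maximizes the additive function $\ln h$. Orient the edges of $M$ from columns to rows, and all other edges from rows to columns. Color-coding [15] finds a best simple directed path with $k$ nodes between two given sets in time $2^{O(k)}n^{O(1)}$, by storing the best value in each state of its dynamic program. The algorithm thus runs in polynomial time.

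The analysis has three steps. We locate the mistakes of $M$, show that they are few, and bound the number of queries spent on paths that contain no mistake.

**Definition 3.** A path is *stable* if its even edges are strong and $\prod_{\rm odd}g_e\le\prod_{\rm even}g_e$.

- A *chain* is a stable path whose odd edges are true and whose even edges are false.
- A *decoy* is a stable path whose odd edges are false and whose even edges are true.
- A *bad cycle* alternates between true edges and strong false edges, and satisfies $\prod_{\rm true}g_e\le\prod_{\rm false}g_e$.

These objects depend only on $\pi$ and the p-values, and not on the run of the algorithm. At every iteration, the true edges remaining in $G$ form a perfect matching $\pi_G$ of $G$.

**Proposition 1.** *At every iteration, each augmenting path is stable. If there is no bad cycle, each component of the symmetric difference $M\triangle\pi_G$ is both an augmenting path and a chain, and each exposed node is an end of such a component.*

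*Proof.* Weak edges have weight zero, so $M$ has maximum weight among all matchings in $G$. Exchanging edges along an augmenting path or an alternating cycle cannot increase its weight. This proves the first claim, and it shows that any cycle in $M\triangle\pi_G$ is bad.

The other components of $M\triangle\pi_G$ are alternating paths. Since $\pi_G$ covers every node, these paths begin and end with true edges, and their ends are precisely the exposed nodes. They are augmenting paths, hence stable, and hence chains. ∎

In particular, if there is no bad cycle, any output in step 3 is correct. Put $Z=\eta/\tau$.

**Proposition 2.** *The following hold a.a.s.*

1. *There is no bad cycle.*
2. *Every chain has order at most $\ln n$.*
3. *The chains have at most $\lambda^2Z$ edges in total, counted with multiplicity.*
4. *The sum of $1/h(p)$ over all chains $p$ is at most $\lambda^2$.*

*Proof.* Direct integration gives
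$$\mathbb E_Q\big[g(U)\mathbf 1\{U<\tau\}\big]=\tau+\tau\ln(n/\eta)=\tau\lambda .\tag{4}$$
By (3), and because $\tau\le1$,
$$n\,\mathbb E_P[1/g(U)]=\eta+n\int_{\eta/n}^1F(\tau v)\,dv\le\eta+\frac\eta\tau\ln\frac n\eta\le\lambda Z .\tag{5}$$
The product of these two bounds is $\rho=\eta\lambda^2=O(1/\ln n)$.

A candidate chain of order $\ell$ is determined by its sequence of $\ell+1$ true edges, so there are at most $n^{\ell+1}$ candidates. The indicator that a candidate is a chain is at most
$$\prod_{e\text{ false}}g_e\mathbf 1\{U_e<\tau\}\prod_{e\text{ true}}g_e^{-1}.$$
By independence, (4) and (5), the expected number of chains of order $\ell$ is at most $\lambda Z\rho^\ell$. In the same way, the expected number of bad cycles with $\ell\ge2$ true edges is at most $\rho^\ell$.

Summing over $\ell$ proves item 1. Item 2 follows because $\lambda Z\le n^3$ and $n^3\rho^{\ln n}\to0$. The expected total in item 3 is at most $\lambda Z\sum_\ell(2\ell+1)\rho^\ell\le2\lambda Z$, so Markov's inequality proves item 3.

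For item 4, note that $F(U)$ is uniform on $[0,1]$ under $P$. Hence
$$n\,\mathbb E_P[1/a(U)]=1+\ln(n/\eta)=\lambda .$$
By (4), $\mathbb E_Q[\mathbf 1\{U<\tau\}/b(U)]=1/(2\lambda)$. The sum in item 4 therefore has expectation at most $\sum_{\ell\ge0}\lambda^{\ell+1}(2\lambda)^{-\ell}=2\lambda$, and Markov's inequality applies again. ∎

We can now prove Theorem 1 for seed queries. By Proposition 1, every queried row is the first node of a chain, and no row is queried twice. If $A(\eta)$ is nonempty, item 3 and (2) bound the number of queries by $\lambda^2Z=\lambda^2S(\eta)$, and item 1 shows that the output is correct. If $A(\eta)$ is empty, then $\tau=1$ and almost surely every edge is strong. The first matching $M$ is then perfect, so it is output without any query, and it equals $\pi$ by item 1.

For the rest of the section we consider pair queries, so that $Z=\bar T/\eta\ge1$. Let $\mathcal Z$ consist of the numbers $Z,Z/2,Z/4,\dots$, down to the first one that is at most $\lambda^{-2}$. Then $|\mathcal Z|=O(\lambda)$. Put $K=\lceil5\lambda^3Z\rceil$.

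**Proposition 3.** *The following holds a.a.s. for all $z\in\mathcal Z$, all sets $R$ of at most $2\lambda^2z$ rows, and all sets $C$ of at most $2\lambda^2z$ columns. Any family of edge-disjoint decoys from $R$ to $C$, each of priority at least $z$, has fewer than $K$ members.*

*Proof.* We first show that
$$\mathbb E_Q\big[a(U)^2/g(U)\big]\le3\lambda\bar T .\tag{6}$$
The left side is at most $\eta^2+\int_0^1n^2F(u)^2/g(u)\,du$. We split the integral into three ranges.

- For $u\le\tau\eta/n$ we have $g=n/\eta$. This range contributes at most $\tau\eta^2\le1$.
- For $\tau\eta/n<u\le\tau$ we have $g=\tau/u$. By (3), the integrand is at most $\eta^2/(\tau u)=\bar T/u$.
- For $u>\tau$ we have $g=1$. If $u\in A(\eta)$, then $n^2uF(u)^2\le\bar T$ by definition. Otherwise $n^2uF(u)^2<\eta^2/u\le\bar T$. The integrand is again at most $\bar T/u$.

Since $1/\tau\le n^2/\eta^2$, the total is at most $2+3\bar T\ln(n/\eta)$. This proves (6). Also, by (5),
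$$n\,\mathbb E_P\big[b(U)^2g(U)\big]=4\lambda^4\tau^2\cdot n\,\mathbb E_P[1/g(U)]\le4\lambda^5\eta\tau .\tag{7}$$
The product of the bounds in (6) and (7) is $12\lambda^6\eta^3$, which is at most $1/2$ for large $n$.

Fix a row and a column. A candidate decoy of order $\ell$ between them is determined by its sequence of $\ell$ true edges, so there are at most $n^\ell$ candidates. The indicator that a candidate $p$ is a decoy of priority at least $z$ is at most
$$\frac{h(p)^2}{z^2}\cdot\frac{\prod_{\rm even}g_e}{\prod_{\rm odd}g_e}.$$
By (6) and (7), the expected number of such decoys, over all orders, is at most $6\lambda\bar T/z^2$.

It suffices to treat sets $R$ and $C$ of size exactly $k=\min\{n,\lfloor2\lambda^2z\rfloor\}$. For fixed $R$ and $C$, the expected number $\omega$ of decoys from $R$ to $C$ with priority at least $z$ satisfies
$$\omega\le24\lambda^5\bar T=24\lambda^5\eta Z\le K/e^2,$$
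because $\lambda^2\eta\to0$.

We now use the disjointness argument of Erdős and Tetali [16]. Events that concern edge-disjoint paths are independent. Summing over unordered families, the probability that $K$ edge-disjoint such decoys exist is at most
$$\omega^K/K!\le(e\omega/K)^K\le e^{-K}.$$
There are at most $n^{2k}\le e^{4\lambda^3Z}$ choices of $(R,C)$ for each $z$. The total failure probability is $O(\lambda)e^{-\lambda^3Z}=o(1)$. ∎

To finish the proof of Theorem 1, assume the conclusions of Propositions 2 and 3. If $M$ does not cover $G$, then Proposition 1 and item 2 provide an augmenting path of order at most $\ln n$. So the algorithm never declares failure, and its output is correct.

Every queried edge leaves $G$ in step 5, so the queried paths are edge-disjoint. We count them in two groups.

Suppose first that a queried path has a true odd edge or a false even edge. That edge belongs to $M\triangle\pi_G$, and hence to a chain. By item 3, there are at most $\lambda^2Z$ such paths.

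Every other queried path $p$ is a decoy, by Proposition 1. When $p$ is chosen, each of its ends is exposed. Each end is therefore also an end of a chain that is an augmenting path of order at most $\ln n$. Step 4 preferred $p$, so these chains have priority at most $h(p)$. By item 4 every chain has priority at least $\lambda^{-2}$, and so $h(p)\ge\lambda^{-2}$. Assign $p$ to the largest $z\in\mathcal Z$ with $z\le h(p)$.

Let $\Gamma_Z$ be the set of all chains. For $z<Z$, let $\Gamma_z$ be the set of chains of priority less than $2z$. Items 3 and 4 give $|\Gamma_z|\le2\lambda^2z$ for every $z\in\mathcal Z$. A decoy assigned to $z$ starts at the first node of a member of $\Gamma_z$ and ends at the last node of a member of $\Gamma_z$. By Proposition 3, fewer than $K$ decoys are assigned to $z$.

The algorithm thus queries at most $\lambda^2Z+|\mathcal Z|K=O(\lambda^4Z)$ paths, each with $O(\lambda)$ edges. The number of queries is $O(\lambda^5\bar T/\eta)=O(\bar T\ln^8n)$. This proves Theorem 1.

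## IV. Necessary Condition

We reveal to the algorithm all true edges except those whose p-value lies in an interval $I\subseteq[0,1]$. The rows and columns of the unrevealed edges form the *block* of $I$. If the likelihood ratio is suitably bounded on $I$, a short list of answers cannot single out the true matching of the block.

**Proposition 4.** *Let $N=nP(U\in I)>0$. Suppose that $f\le\Lambda P(U\in I)$ on $I$, and that $N\ge100\Lambda$. Then each of the following events has probability at most $2e^{-N/8}$.*

1. *A given algorithm with pair queries outputs $\pi$ after at most $N^2/(60\Lambda)$ queries inside the block.*
2. *A given algorithm with seed queries outputs $\pi$ after at most $N/4$ queries inside the block.*

*Proof.* The number $m$ of rows in the block is binomial with mean $N$. By the Chernoff bound, $m\ge N/2$ except with probability $e^{-N/8}$. Assume this, so that $m\ge50\Lambda$.

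Condition on the block, on the true edges outside it, on the scores of all edges not inside it, and on the random choices of the algorithm. This fixes the answer to every query not inside the block. The true matching $\sigma$ of the block is uniform among the $m!$ possibilities. Given $\sigma$, the block scores $w$ have density $\prod_{e\in\sigma}\kappa_e$ with respect to $Q^{\otimes m^2}$, where
$$\kappa_e=\frac{f(U_e)\mathbf 1\{U_e\in I\}}{P(U\in I)}\le\Lambda,\qquad \mathbb E_Q\,\kappa_e=1 .$$
Let $\Sigma(w)$ be the set of matchings $\sigma$ for which the event in question occurs when the block scores are $w$. The conditional probability of the event is
$$\frac1{m!}\ \mathbb E_Q\sum_{\sigma\in\Sigma(w)}\ \prod_{e\in\sigma}\kappa_e .\tag{8}$$

*Pair queries.* We may assume that no query is repeated. Let $q=m^2/(15\Lambda)$, which is at least $m$ and at least $N^2/(60\Lambda)$. For $\sigma\in\Sigma(w)$, list the answers received inside the block, and pad the list with "no" to length $\lfloor q\rfloor$. The list contains at most $m$ answers "yes". It determines the output, and hence it determines $\sigma$. Therefore
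$$|\Sigma(w)|\le\sum_{i\le m}\binom{\lfloor q\rfloor}{i}\le(eq/m)^m .$$
Since $m!\ge(m/e)^m$, the quantity (8) is at most $(e^2\Lambda q/m^2)^m=(e^2/15)^m\le2^{-m}$.

*Seed queries.* Let $r=\lfloor m/2\rfloor$. After the output is fixed, query further rows of the block, in a fixed order, until exactly $r$ edges of $\sigma$ are revealed. If two members of $\Sigma(w)$ reveal the same $r$ edges, they produce the same run and the same output, so they are equal.

In (8), bound the $m-r$ unrevealed factors by $\Lambda$. Then enlarge the sum to all $\binom mr^2r!$ matchings with $r$ edges. The product over each such matching has expectation $1$, so (8) is at most
$$\frac{\Lambda^{m-r}\binom mr^2r!}{m!}=\binom mr\frac{\Lambda^{m-r}}{(m-r)!}\le\Big(\frac{8e\Lambda}{m}\Big)^{m-r}\le2^{-m/2}.$$
Here we used $m-r\ge m/2$, $\binom mr\le4^{m-r}$ and $8e/50<1/2$.

In both cases the conditional probability is at most $2^{-N/4}\le e^{-N/8}$. ∎

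*Proof of Theorem 2.* Let $u_0\in A(100)$ attain the maximum that defines $S(100)$ or $T(100)$, according to the type of query. Let $u$ maximize $vF(v)$ over $v\in[0,u_0]$. Then $uF(u)\ge u_0F(u_0)$ and $F(u)\ge F(u_0)$. Hence $u$ lies in $A(100)$ and attains the same maximum.

For $0<v<u$, the monotonicity of $f$ gives
$$uF(u)\ge vF(v)\ge v\big(F(u)+(u-v)f(u)\big),$$
so $f(u)\le F(u)/v$. Letting $v\uparrow u$ shows that $f\le F(u)/u$ on $(u,1]$.

Apply Proposition 4 with $I=(u,1]$, $\Lambda=1/u$ and $N=nF(u)\ge100\Lambda$. For seed queries, $N=S(100)\ge100$. For pair queries, $N^2/\Lambda=T(100)\ge10^4$ and $N\ge\sqrt{T(100)}$. Finally, $2e^{-100/8}<10^{-5}$. ∎

*Proof of Theorem 3.* For the upper bound we use the rule of [11]. Go through the edges in increasing order of p-value, and query each edge unless one of its ends already has a confirmed partner. All $n$ true edges are queried. A false edge is queried only if its p-value is smaller than those of the two true edges that it meets. This has probability $\int_0^1F(u)^2du$, so the expected number of queries is at most $n+J$.

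For the lower bound, let $u_0=0$, and for $k\ge1$ choose $u_k$ with $F(u_k)=2^{-k}$. For $k\ge1$ put
$$\Delta_k=u_k-u_{k-1},\qquad I_k=(u_k,u_{k+1}],\qquad N_k=nP(U\in I_k)=n2^{-k-1}.$$
Since $F$ is nonincreasing and vanishes beyond $\lim_k u_k$,
$$J\le n^2\sum_{k\ge1}4^{1-k}\Delta_k=16\sum_{k\ge1}N_k^2\Delta_k .$$
On $I_k$, the density $f$ is at most its average over $(u_{k-1},u_k]$, which is $2^{-k}/\Delta_k$. Call $k$ *good* if $N_k\Delta_k\ge200$. For good $k$, Proposition 4 applies to $I_k$ with $\Lambda=2/\Delta_k$.

The values $N_k$ for good $k$ are at least $200$ and differ by powers of two. Hence $\sum_{k\text{ good}}2e^{-N_k/8}<10^{-5}$. Outside an event of this probability, a correct run makes more than $N_k^2\Delta_k/120$ queries inside the block of every good $I_k$. These blocks are disjoint. The other indices contribute at most $200\sum_kN_k=100n$ to $\sum_kN_k^2\Delta_k$. Such a run therefore makes at least $(J/16-100n)/120>J/2000-n$ queries. ∎

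## V. Examples

We now evaluate $S$ and $T$ in the two score models of Section II.

*Proof of Corollary 1.* The likelihood ratio is constant on each type class. Breaking ties between classes in a fixed order does not change $F$, and it lets each class occupy an interval of p-values. There are $n^{o(1)}$ classes. By the standard estimate for type classes [17, Theorem 11.1.4], the class of type $\nu$ has probability $n^{-x(\nu)+o(1)}$ under $P$ and $n^{-y(\nu)+o(1)}$ under $Q$, uniformly in $\nu$. We use two consequences.

(a) For every type $\nu$ there is a level $u$ with $u\ge n^{-y(\nu)-o(1)}$ and $F(u)\ge n^{-x(\nu)-o(1)}$.

(b) For every $u\in(0,1)$ there is a type $\nu$ with $u\le n^{-y(\nu)+o(1)}$ and $F(u)\le n^{-x(\nu)+o(1)}$.

For (a), take the midpoint of the interval of $\nu$. For (b), let $B$ be the class of largest $Q$-probability among those meeting $(0,u)$. Let $B'$ be the class of largest $P$-probability among those meeting $(u,1)$. Then $u\le n^{o(1)}Q(B)$ and $F(u)\le n^{o(1)}P(B')$. If $P(B)\ge P(B')$, take the type of $B$. Otherwise $Q(B')\ge Q(B)$, because the likelihood ratio on $B'$ is at most that on $B$, and we take the type of $B'$.

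Let $\nu_\alpha\propto P_0^\alpha Q_0^{1-\alpha}$. The identity
$$\alpha x(\nu)+(1-\alpha)y(\nu)=(1-\alpha)\gamma_\alpha+cD(\nu\|\nu_\alpha)$$
shows that $\min(x+y)=\gamma_{1/2}$ and $\min(2x+y)=\gamma_{2/3}$.

If $u\in A(\eta)$, the type given by (b) satisfies $x+y\le1+o(1)$. When $\gamma_{1/2}>1$ this is impossible for large $n$, so $A(\eta)$ is empty.

Now let $\gamma_{1/2}<1$. By (b), continuity and compactness,
$$S(\eta)\le n^{s_{\rm seed}+o(1)},\qquad T(\eta)\le n^{s_{\rm pair}+o(1)} .$$
The function $x+y$ is convex and its minimum is below $1$. Every $\nu$ with $x+y\le1$ is therefore a limit of laws with $x+y<1$. Approximating these laws by types and using (a) gives
$$S(100)\ge n^{s_{\rm seed}-o(1)},\qquad T(100)\ge n^{s_{\rm pair}-o(1)} .$$
Both objectives in (1) are positive at $\nu_{1/2}$. Theorems 1 and 2 now show that (1) gives the query exponents.

We have $s_{\rm seed}=1$ exactly when $\nu=P_0$ satisfies the constraint, that is, when $\gamma_1\le1$. We always have $s_{\rm pair}\le2-\gamma_{2/3}$. If $\gamma_{2/3}\le1$, then $\nu_{2/3}$ satisfies $x+y\le2x+y\le1$, so equality holds. This proves the two threshold statements. ∎

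*Proof of Corollary 2.* Consider the test that compares the score with $w\sqrt{2\ln n}$. Gaussian tail bounds give (a) and (b) with $w\in[0,\sqrt\gamma]$ in place of $\nu$, and with $x=(\sqrt\gamma-w)^2$ and $y=w^2$. In (b), a value of $w$ outside this interval is replaced by the nearer endpoint. The preceding argument again gives (1).

If $\gamma\le1$, then $w=\sqrt\gamma$ satisfies the constraint, and $s_{\rm seed}=1$. Otherwise the largest feasible value is $w_*=\frac12(\sqrt\gamma+\sqrt{2-\gamma})$, and $s_{\rm seed}=w_*^2=s(\gamma)$.

The convex function $2x+y$ has minimum $2\gamma/3$, attained at $w=2\sqrt\gamma/3$. There $x+y=5\gamma/9$, so this point is feasible exactly when $\gamma\le9/5$. For larger $\gamma$ the optimum is at $w_*$, where $2-2x-y=1-x=s(\gamma)$. ∎

Table I evaluates these formulas and compares them with the earlier upper bound.

**Table I.** Query exponents for Gaussian scores.

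| $\gamma$ | 0.6 | 1.2 | 1.5 | 1.8 | 1.96 |
|---|---|---|---|---|---|
| Pair queries, bound from [12] | 1.70 | 1.40 | 1.25 | 1.10 | 1.02 |
| Pair queries, optimal | 1.60 | 1.20 | 1.00 | 0.80 | 0.64 |
| Seed queries, optimal | 1.00 | 0.99 | 0.93 | 0.80 | 0.64 |

Dai, Cullina and Kiyavash [7] showed that for $1<\gamma<2$ the best estimator without queries makes $n^{s(\gamma)+o(1)}$ errors. Their result does not say which pairs are wrong. Corollary 2 shows that finding and correcting all the errors takes only $n^{o(1)}$ seed queries per error. For $\gamma\ge9/5$, pair queries achieve the same.

It is essential that the seeds depend on the scores. If the queried rows are chosen independently of the scores, the $n'$ unrevealed pairs form an instance of the same model. By (a), and by Theorem 2 with no queries, recovery fails when $n'\ge n^{\gamma/2+\epsilon}$. Such a scheme must reveal $n-o(n)$ pairs for every $\gamma<2$.

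## VI. Conclusion

We determined, up to polylogarithmic factors in the budget and in the number of records, how many expert queries are needed to recover a planted matching exactly. The algorithm leaves doubtful records unmatched, which ties every mistake to an exposed node, and then queries along augmenting paths. For Gaussian scores and for independent fields, the bounds give exact exponents and show that sub-linear clerical review is governed by the Rényi divergence of order $2/3$. Our results assume known score distributions, an expert who makes no errors, and files that cover the same entities. Files with partial overlap, and queries that must be submitted in a single batch, are natural next cases.

## References

[1] I. P. Fellegi and A. B. Sunter, "A theory for record linkage," *J. Amer. Statist. Assoc.*, vol. 64, 1969.

[2] M. Sadinle, "Bayesian estimation of bipartite matchings for record linkage," *J. Amer. Statist. Assoc.*, vol. 112, 2017. arXiv:1601.06630.

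[3] M. Chertkov, L. Kroc, F. Krzakala, M. Vergassola and L. Zdeborová, "Inference in particle tracking experiments by passing messages between images," *Proc. Natl. Acad. Sci.*, vol. 107, 2010.

[4] M. Moharrami, C. Moore and J. Xu, "The planted matching problem: Phase transitions and exact results," *Ann. Appl. Probab.*, vol. 31, 2021.

[5] G. Semerjian, G. Sicuro and L. Zdeborová, "Recovery thresholds in the sparse planted matching problem," *Phys. Rev. E*, vol. 102, 2020.

[6] J. Ding, Y. Wu, J. Xu and D. Yang, "The planted matching problem: Sharp threshold and infinite-order phase transition," arXiv:2103.09383, 2021.

[7] O. E. Dai, D. Cullina and N. Kiyavash, "Gaussian database alignment and Gaussian planted matching," arXiv:2307.02459, 2023.

[8] A. Gadde, E. En Gad, S. Avestimehr and A. Ortega, "Active learning for community detection in stochastic block models," arXiv:1605.02372, 2016.

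[9] M. A. Jaro, "Advances in record-linkage methodology as applied to matching the 1985 census of Tampa, Florida," *J. Amer. Statist. Assoc.*, vol. 84, 1989.

[10] E. Malmi, A. Gionis and E. Terzi, "Active network alignment: A matching-based approach," in *Proc. CIKM*, 2017.

[11] J. Wang, G. Li, T. Kraska, M. J. Franklin and J. Feng, "Leveraging transitive relations for crowdsourced joins," in *Proc. SIGMOD*, 2013.

[12] A. Mazumdar and B. Saha, "A theoretical analysis of first heuristics of crowdsourced entity resolution," in *Proc. AAAI*, 2017. arXiv:1702.01208.

[13] A. Mazumdar and B. Saha, "Query complexity of clustering with side information," in *Proc. NIPS*, 2017. arXiv:1706.07719.

[14] N. Fraiman and M. Nisenzon, "Exact recovery for seeded graph matching," arXiv:2602.06832, 2026.

[15] N. Alon, R. Yuster and U. Zwick, "Color-coding," *J. ACM*, vol. 42, 1995.

[16] P. Erdős and P. Tetali, "Representations of integers as the sum of $k$ terms," *Random Structures Algorithms*, vol. 1, 1990.

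[17] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
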